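# BRAL: The Label Complexity of Agnostic Active Learning under Bracketing Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case label complexity of agnostic active learning over hypothesis classes of a given bracketing entropy. Our procedure, BRAL, queries part of an unlabeled sample and returns weighted labels for all of it, on which empirical risk minimization can be run. It needs no noise model, no bound on the disagreement coefficient and no knowledge of the marginal distribution. Suppose that the entropy at width $r$ is of order $r^{-\rho}$, the best hypothesis has error at most $\beta$, and the target excess error is $\epsilon\le\beta$. Then the label complexity is $\beta/\epsilon^{1+\rho}$ for $\rho\ge1$, and $\beta^{2-\rho}/\epsilon^2+\beta^\rho/\epsilon^{1+\rho}$ for $\rho<1$. This is at most a $\beta^{\min\{1,\rho\}}$ fraction of the passive sample complexity. The lower bounds hold even for deterministic labels, a known marginal and improper learners.

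**Keywords:** agnostic active learning, bracketing entropy, minimax label complexity

## 1. Introduction

An active learner sees a sample without its labels and pays for each label it requests. The basic question of agnostic active learning is how much this saves when no hypothesis fits the data perfectly. For classes of finite VC dimension the answer is now known: if the best hypothesis has error $\beta$, the leading term of the sample complexity shrinks by a factor $\beta$ (Hanneke, 2025). But many natural classes have infinite VC dimension, among them convex sets, sets with smooth boundaries, and labelings that respect a cluster structure. For such classes, the known general results rely on a model of the noise, a small disagreement coefficient, or a lossy reduction to a finite class.

Urner, Wulff and Ben-David (2013) obtained savings from a cluster assumption called Probabilistic Lipschitzness. Their procedure, PLAL, descends a spatial tree and keeps querying only in cells that show both labels. It works because, at each resolution, a short description fixes the labels outside a region of small mass. Such a description is a *bracket*, and counting brackets is the standard way to measure a nonparametric class. We show that brackets alone yield savings, with no metric on the domain and with arbitrary labels.

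Let $K(r)$ bound the logarithm of the number of brackets of width $r$ needed to cover the class. Up to logarithmic factors, the worst-case passive and active complexities are

$$
\frac1{\epsilon^2}\sup_{\epsilon\le r\le\beta}rK(r)
\qquad\text{and}\qquad
\frac\beta{\epsilon^2}\sup_{\epsilon\le r\le\max\{\beta,\;\epsilon/\beta\}}rK(r).
$$

The second formula is our main result. Its upper bound holds for every $K$, and its lower bound needs only a logarithmic amount of entropy.

The formula shows that the full factor $\beta$ is always saved when $\beta\ge\sqrt\epsilon$. Below that threshold a second scale, $\epsilon/\beta$, appears. Noise of density $\beta$ puts mass $\epsilon$ into a bracket of that width, which is enough to mask the improvement the learner is looking for. The resulting cost can be polynomially larger than both the noise-free label complexity and $\beta$ times the passive sample complexity.

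Section 3 sets up the problem. Section 4 describes BRAL and bounds its error and its number of queries on a fixed sample. Section 5 derives the learning guarantee and the lower bounds. One lemma is proved in the appendix.

## 2. Related Work

Dasgupta and Hsu (2008) proposed labeling a sample by descending a cluster tree. Urner et al. (2013) proved label savings for this approach with deterministic labels, and Kpotufe et al. (2015) treated noisy labels and data-dependent partitions. We keep the format of a labeling procedure followed by a passive learner.

Bracketing conditions are standard in passive classification (Mammen and Tsybakov, 1999; Tsybakov, 2004). Our passive bounds follow standard arguments and are included for comparison. Hanneke (2011), Koltchinskii (2010) and Wang (2011) studied active learning under entropy conditions. Their bounds involve the disagreement coefficient. They can be better than ours when it is small, and give no savings when it is maximal. Castro and Nowak (2008) and Locatelli et al. (2018) obtained optimal rates for smooth boundary fragments, assuming that the Bayes classifier is in the class and that the noise decays away from its boundary. Zhang and Chaudhuri (2014) used predictors that may abstain to go beyond disagreement-based learning for VC classes.

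The closest work is Hanneke (2025). For VC dimension $v$ it achieves $O(v\beta^2/\epsilon^2)+\tilde O(v/\epsilon)$ queries, with a better second term when the star number is small. Applied to an $\epsilon$-net, this gives $\tilde O(K(\epsilon)(\beta^2/\epsilon^2+1/\epsilon))$. For $\rho\ge1$ that is never below the passive bound $K(\epsilon)/\epsilon$. We owe to that paper the idea of isolating a small region of high variance and sampling it more densely. We build a nested sequence of such regions, one for each density of errors, and find each region using only brackets of the corresponding width.

Our label correction is the difference estimator of survey sampling, also used for active inference by Zrnic and Candès (2024). Chaining with brackets is classical (see van der Vaart and Wellner, 1996). Hiding an informative region among decoys appears in the lower bounds of Raginsky and Rakhlin (2011) and Hanneke and Yang (2015). We combine it with limited independence, using truncated expansions in the manner of Even et al. (1998).

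## 3. Definitions

**Learning.** Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ and $H$ a class of measurable functions $\mathcal X\to\{0,1\}$. Write

$$\mathrm{Err}_P(h)=P(h(x)\ne y),\qquad \mathrm{Err}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h),\qquad \mathrm{dist}_P(h,g)=P(h(x)\ne g(x)).$$

The *excess error* of $h$ is $\mathrm{Err}_P(h)-\mathrm{Err}_P(H)$. A subscript $S$ denotes the corresponding quantity on a sample $S$. An active learner receives the unlabeled part of an i.i.d. sample and requests labels adaptively.

**Definition 1 (Brackets)** *A bracket $b$ is a pair of measurable $\{0,1\}$-valued functions $b^-\le b^+$. It contains $h$ if $b^-\le h\le b^+$. Its gap is $G(b)=\{b^-<b^+\}$, and its width is the probability of its gap. A non-increasing function $K:(0,1]\to[1,\infty)$ is an entropy bound for $H$ under $P$ if, for every $r$, at most $e^{K(r)}$ brackets of width at most $r$ cover $H$.*

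For marginals of bounded density on $[0,1]^d$, $d\ge2$, one has $K(r)=O(r^{-\rho})$ with $\rho=(d-1)/2$ for convex sets, and with $\rho=(d-1)/\alpha$ for subgraphs of functions in an $\alpha$-Hölder ball (van der Vaart and Wellner, 1996, Section 2.7).

**Parameters.** Throughout, $\epsilon,\delta\in(0,1/2)$ and $\beta,\Delta\in[\epsilon,1]$.

**Definition 2** *$\mathcal Q(H,K,\beta,\Delta)$ is the set of distributions $P$ under which $K$ is an entropy bound for $H$, $\mathrm{Err}_P(H)\le\beta$, and, for all $u\ge1$,*

$$\mathrm{dist}_P(h,g)\le4u\Delta\quad\text{whenever $h,g\in H$ have excess error at most }u\epsilon. \tag{1}$$

For $\Delta=\beta$, condition (1) follows from the triangle inequality. This is the plain agnostic case. A smaller $\Delta$ expresses a low-noise condition of Tsybakov's type, without requiring that $H$ contain the Bayes classifier. Put

$$R=\max\{\Delta,\epsilon/\beta\},\qquad \Psi(a)=\sup_{\epsilon\le r\le a}rK(r)\quad(\epsilon\le a\le1).$$

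Since $K$ is non-increasing,

$$\Psi(a')\le(a'/a)\,\Psi(a)\quad\text{for }a\le a'. \tag{2}$$

The letters $C$ and $c$ denote positive absolute constants that may change between uses. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

**Sampling.** Let $(\Omega,\mu)$ be a probability space. To *sample $V\subseteq\Omega$ at rate $N$* is to draw $\lceil N\mu(V)\rceil$ fresh independent points from $\mu$ conditioned on $V$, and query their labels. For $\psi:\Omega\to[-1,1]$, let $\mu_V[\psi]=\int_V\psi\,d\mu$. Let $\hat\mu_V[\psi]$ be $\mu(V)$ times the average of $\psi$ over the points drawn, or zero if $\mu(V)=0$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|\hat\mu_V[\psi]-\mu_V[\psi]|\le\sqrt{2\mu_V[\psi^2]\,t/N}+t/N. \tag{3}$$

For the indicator of a set $E$ and $0<a\le1/2$, this implies

$$|\hat\mu_V(E)-\mu_V(E)|\le a\,\mu_V(E)+t/(aN). \tag{4}$$

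## 4. The BRAL Labeling Procedure

Let $J$ be the least positive integer with $J^22^{-J}\le\epsilon$, and let $\tau=2^{-J}$. Then $7\le J\le C\ln(1/\epsilon)$ and $\epsilon/(2J^2)\le\tau\le\epsilon/J^2$. For $0\le j\le J$ define

$$r_j=\max\{2^{-j},\epsilon\},\qquad t_j=10J\ln(2/\delta)K(r_j),\qquad\theta_j=2^j\tau .$$

Let $\delta'=2^{-8J}\delta$. Since $K\ge1$, we have $e^{2JK(r_j)}e^{-t_j}\le\delta'$. So (3) with $t=t_j$ holds for $e^{2JK(r_j)}$ functions at once, except with probability $2\delta'$.

The sampling rates are defined by

$$\Gamma(a)=\max_{0\le j\le J}\min\{2^{-j},a\}\,t_j,\qquad N_k=\max\{\theta_k,\beta\}\,\Gamma(R)/\tau^2 .$$

They satisfy

$$\Gamma(a)\le10J\ln(2/\delta)\Psi(a)\qquad\text{and}\qquad N_k\ge t_k/\tau. \tag{5}$$

For the first inequality, evaluate $rK(r)$ at $r=\min\{r_j,a\}$. For the second, use $\theta_k2^{-k}=\tau$ if $2^{-k}\le R$, and $\beta R\ge\tau$ otherwise.

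In place of a spatial tree, BRAL uses a *bracket tree* for a finite class $H_0$. This is a tree of depth $J$ whose nodes are brackets, with the following properties:

- The gap of the root is the whole space, and each child is contained in its parent.
- Every node of level $j$ has width at most $3\cdot2^{-j}$.
- There are at most $e^{2JK(r_j)}$ nodes of level at most $j$.
- Every member of $H_0$ lies in a node of level $J$.

**Lemma 3** *Suppose that for each $1\le j\le J$ we have a cover of $H$ by at most $e^{K(r_j)}$ brackets of width at most $3r_j$. Let $H_0$ contain one representative from $H$ for each bracket of the $J$-th cover that meets $H$. Then $H_0$ has a bracket tree.*

**Proof** Let $h\in H_0$. If $2^{-j}\ge\epsilon$, let $B_j(h)$ be a bracket of the $j$-th cover that contains $h$. Otherwise let $B_j(h)=(h,h)$. In both cases $B_j$ takes at most $e^{K(r_j)}$ values. The nodes of level $j$ are the sequences $(B_1(h),\dots,B_j(h))$, each standing for the intersection of its brackets. There are at most $(j+1)e^{jK(r_j)}\le e^{2JK(r_j)}$ nodes up to level $j$. ■

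### 4.1. The algorithm

Fix a sample $S$ with arbitrary hidden labels $y_1,\dots,y_m$. Let $\Omega=\{1,\dots,m\}$ carry the uniform measure $\mu$, and view hypotheses as functions on $\Omega$. Assume that a bracket tree for $H_0$ under $\mu$ is given. For nodes $b,b'$ put

$$D(b,b')=G(b)\cup G(b')\cup\{b^-\ne b'^-\},$$

and let $\mathcal F_k$ consist of the sets $D(b,b')$ with $b,b'$ of level at most $k$. Note that $D(b,b)=G(b)$ and $|\mathcal F_k|\le e^{t_k}$. Let $\eta=1/(11J)$ and $\lambda_s=1+11\eta s$, so that $1\le\lambda_s\le2$ for $0\le s\le J$.

BRAL first computes a rough labeling $f$. It then splits $\Omega$ into strata $V_0,\dots,V_J$. The errors of $f$ in $V_k$ will have density $O(\theta_k)$ in every set of $\mathcal F_k$, up to an additive mass $O(\tau)$. Finally, it samples each stratum and corrects $f$. Strata with dense errors need a high sampling rate, but they are small.

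---

**Algorithm 1** BRAL labeling procedure

*Phase 1 (rough labeling).* Set $A=\Omega$. For $j=1,\dots,J$:

1. Sample $A$ at rate $t_j/\tau$.
2. Choose a node $b$ of level $j$ that minimizes $\hat\mu_A(E_b)$, where $E_b=\{i\notin G(b):b^-(i)\ne y_i\}$.
3. Set $f=b^-$ on $A\setminus G(b)$, and replace $A$ by $A\cap G(b)$.

Set $f=0$ on the final set $A$.

*Phase 2 (stratification).* Set $U_0=\Omega$. For $k=0,\dots,J-1$:

1. Set $W=\emptyset$.
2. For $s=0,\dots,J$:
   - Sample $U_k$ at rate $3t_k/(\eta^2\tau)$. Using only this sample, let $\hat\nu(E)=\hat\mu_{U_k}(E\cap\{f\ne y\})$.
   - While some $F\in\mathcal F_k$ has $\hat\nu(F\setminus W)>\lambda_s(\theta_k\mu(F)+\tau)$, replace $W$ by $W\cup F$.
3. Set $V_k=U_k\setminus W$ and $U_{k+1}=U_k\cap W$.

Set $V_J=U_J$.

*Phase 3 (correction).* For $k=0,\dots,J$, sample $V_k$ at rate $N_k$, and for $i\in V_k$ set

$$\tilde y_i=f(i)+m\,\hat\mu_{V_k}(\{i\})\,(y_i-f(i)).$$

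*Return* $\tilde y_1,\dots,\tilde y_m$.

---

The while loop terminates because each step enlarges $W$. In Phase 3, a point that was not drawn gets $\tilde y_i=f(i)$, so its label is not needed. Define

$$\widetilde{\mathrm{Err}}(h)=\frac1m\sum_{i=1}^m\big(\tilde y_i+h(i)(1-2\tilde y_i)\big).$$

Minimizing $\widetilde{\mathrm{Err}}$ is ordinary weighted empirical risk minimization (ERM), where point $i$ has label $\mathbf 1[\tilde y_i>1/2]$ and weight $|1-2\tilde y_i|$.

### 4.2. Error-bound

The main difficulty lies in Phase 2. Its samples are only large enough to test one set of $\mathcal F_k$ at a time to accuracy $\tau$. But $W$ is a union of many sets, and it could cover the sampled errors while missing the others. We show that fresh samples and slowly rising thresholds halve the possible overfitting in every round.

**Lemma 4** *Fix $k<J$ and condition on $f$ and $U_k$. With probability at least $1-(J+1)\delta'$, we have $\mu(U_{k+1})\le2\mu(f\ne y)/\theta_k$ and*

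$$\mu\big(F\cap V_k\cap\{f\ne y\}\big)\le3(\theta_k\mu(F)+\tau)\qquad\text{for all }F\in\mathcal F_k .$$

**Proof** Let $\nu(E)=\mu(E\cap U_k\cap\{f\ne y\})$. Give each $F\in\mathcal F_k$ the cost $w(F)=\theta_k\mu(F)+\tau$, and give each list of sets the sum of their costs. Let $L_s$ be the list added in round $s$, and let $w_s$ be its cost. Let $W_s$ be the value of $W$ after that round, with $W_{-1}=\emptyset$.

Condition on everything before round $s$. For every list $F_1,\dots,F_T$ from $\mathcal F_k$ and every $0\le l<T$, consider

$$E=(F_{l+1}\cup\dots\cup F_T)\setminus(W_{s-1}\cup F_1\cup\dots\cup F_l).$$

Inequality (4) with $a=\eta$ and $t=3Tt_k$ gives

$$|\hat\nu(E)-\nu(E)|\le\eta\nu(E)+\eta T\tau\le\eta\nu(E)+\eta\sum_{i\le T}w(F_i). \tag{6}$$

This holds for all such $E$ except with probability $\sum_{T\ge1}2Te^{-2Tt_k}\le e^{-t_k}\le\delta'$. Assume that it holds in every round.

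The rule for adding sets gives $\hat\nu(W_s\setminus W_{s-1})\ge\lambda_sw_s$. So (6), applied to $L_s$ with $l=0$, yields

$$\nu(W_s\setminus W_{s-1})\ge\frac{\lambda_s-\eta}{1+\eta}\,w_s\ge(\lambda_s-3\eta)w_s. \tag{7}$$

When round $s$ ends, every list $L$ satisfies $\hat\nu(\bigcup L\setminus W_s)\le\lambda_sw(L)$, by the stopping rule and subadditivity. Apply (6) to $L_s$ followed by $L$, with $l=|L_s|$. This yields

$$\nu\Big(\bigcup L\setminus W_s\Big)\le\frac{(\lambda_s+\eta)w(L)+\eta w_s}{1-\eta}\le(\lambda_s+4\eta)w(L)+2\eta w_s. \tag{8}$$

Take $L=L_{s+1}$ in (8) and compare with (7) for round $s+1$:

$$(\lambda_s+8\eta)w_{s+1}\le(\lambda_s+4\eta)w_{s+1}+2\eta w_s .$$

Hence $w_{s+1}\le w_s/2$. By (7), $w_0\le2$, so $w_J\le2\tau$. Now (8) for a single set $F$ gives

$$\nu(F\setminus W_J)\le(2+4\eta)w(F)+4\eta\tau\le3w(F),$$

which is the second claim. Summing (7) over $s$ gives $\theta_k\mu(W_J)\le\sum_sw_s\le2\nu(W_J)$, which proves the first. ■

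The next lemma shows that on $V_k$ the bracket tree need only be followed down to level $k$. We state it for a general probability space because we will also apply it to $P$.

**Lemma 5** *Let $H_0$ have a bracket tree on a probability space $(\Omega,\mu)$. Fix $g\in H_0$, $V\subseteq\Omega$, $\xi:\Omega\to\{-1,0,1\}$, $0\le k\le J$ and $a\in[\epsilon,1]$. Suppose that*

$$\mu(F\cap V\cap\{\xi\ne0\})\le3(\theta_k\mu(F)+\tau)\qquad\text{for all }F\in\mathcal F_k .$$

*Sample $V$ at a rate $N\ge\max\{t_k/\tau,\ \theta_k\Gamma(a)/\tau^2\}$. With probability at least $1-2(k+1)\delta'$, every $h\in H_0$ satisfies*

$$\big|(\hat\mu_V-\mu_V)[(h-g)\xi]\big|\le15J\tau\sqrt{1+\mu(h\ne g)/a}.$$

**Proof** For a node $b$ of level $1\le j\le k$ with parent $b^\uparrow$, let $\psi_b=(b^--g)\,\xi\,\mathbf 1_{G(b^\uparrow)\setminus G(b)}$. Apply (3) to each $\psi_b$ with $t=t_j$. For each node $b$ of level $k$, also apply it to the set $G(b)\cap\{\xi\ne0\}$ with $t=t_k$. All these bounds hold with the stated probability.

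Let $b_0,\dots,b_k$ be a path from the root whose nodes contain $h$. Let $b'$ be a node of level $k$ that contains $g$, and put $x=\mu(h\ne g)$. Then

$$(h-g)\xi=\sum_{j=1}^k\psi_{b_j}+(h-g)\,\xi\,\mathbf 1_{G(b_k)} .$$

The function $\psi_{b_j}$ vanishes outside $G(b_{j-1})$, which has mass at most $6\cdot2^{-j}$. It also vanishes outside $D(b_k,b')$, which contains $\{h\ne g\}$ and has mass at most $x+6\cdot2^{-k}$. Both sets belong to $\mathcal F_k$, and $\theta_k2^{-k}=\tau$. Therefore

$$\mu_V[\psi_{b_j}^2]\le18\,\theta_k\min\{2^{-j},x\}+21\tau .$$

The assumption on $N$ gives $t_j/N\le\tau$ and $\theta_k\min\{2^{-j},x\}\,t_j/N\le\tau^2\max\{1,x/a\}$. By (3), the deviation of $\psi_{b_j}$ is at most $10\tau\sqrt{1+x/a}$.

The last term of the decomposition is bounded in absolute value by the indicator of $E=G(b_k)\cap\{\xi\ne0\}$. We have $\mu_V(E)\le12\tau$ by hypothesis, and $\hat\mu_V(E)\le20\tau$ by (4). So this term deviates by at most $32\tau$. Finally, $10k+32\le15J$. ■

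**Theorem 6** *For every labeling of $S$ and every fixed $g\in H_0$, with probability at least $1-\delta/4$, all $h\in H_0$ satisfy*

$$\Big|\big(\widetilde{\mathrm{Err}}(h)-\widetilde{\mathrm{Err}}(g)\big)-\big(\mathrm{Err}_S(h)-\mathrm{Err}_S(g)\big)\Big|\le35\epsilon\sqrt{1+\mathrm{dist}_S(h,g)/\Delta}.$$

**Proof** Let $\xi=y-f$. The expression inside the absolute value equals

$$-2\sum_{k=0}^J(\hat\mu_{V_k}-\mu_{V_k})[(h-g)\xi].$$

Condition on the first two phases. The hypothesis of Lemma 5 holds for $V_k$ by Lemma 4 if $k<J$, and trivially if $k=J$, since $\theta_J=1$. By (5), the rate $N_k$ is admissible for $a=R\ge\Delta$. Sum over $k$ and use $30J(J+1)\tau\le35\epsilon$. The total failure probability is at most $2(J+1)^2\delta'\le\delta/4$. ■

### 4.3. Bound on the number of queries

**Theorem 7** *If some $g\in H_0$ has $\mathrm{Err}_S(g)\le7\beta$, then with probability at least $1-\delta/4$ BRAL makes at most $CJ^{10}\ln(2/\delta)\,\beta\Psi(R)/\epsilon^2$ queries.*

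**Proof** We first bound the error of $f$. In step $j$ of Phase 1, except with probability $2\delta'$, (4) gives $|\hat\mu_A(E_b)-\mu_A(E_b)|\le\mu_A(E_b)/2+2\tau$ for all nodes of level $j$. A node that contains $g$ has $\mu_A(E_b)\le7\beta$. So the chosen node has $\mu_A(E_b)\le21\beta+8\tau\le22\beta$. The final set $A$ has mass at most $3\tau$. Hence

$$\mu(f\ne y)\le23J\beta. \tag{9}$$

Let $\Lambda=\beta\Gamma(R)/\tau^2\ge1$. At the start of step $j$ of Phase 1 we have $\mu(A)\le6\cdot2^{-j}$. By (5), that step makes at most $6\cdot2^{-j}N_j+1\le7\Lambda$ queries.

By Lemma 4 and (9), $\mu(U_k)\le\min\{1,92J\beta/\theta_k\}$, so $N_k\mu(U_k)\le92J\Lambda$. By (5), level $k$ of Phase 2 samples $U_k$ at rate at most $363J^2N_k$, and it does so $J+1$ times. Phase 3 samples $V_k\subseteq U_k$ once, at rate $N_k$. The total is therefore at most $CJ^5\Lambda$.

By (5) and $\tau\ge\epsilon/(2J^2)$, we have $\Lambda\le40J^5\ln(2/\delta)\beta\Psi(R)/\epsilon^2$. The failure probability is at most $J(J+3)\delta'\le\delta/4$. ■

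## 5. Using BRAL for Active Learning

### 5.1. Empirical risk minimization

The learner $\mathrm{ERM}\circ\mathrm{BRAL}$ draws $m=\lceil\Gamma(\Delta)/\tau^2\rceil$ unlabeled points. On this finite set it searches for covers as in Lemma 3, with widths measured by $\mu$. If there are none, it returns an arbitrary hypothesis. Otherwise it builds $H_0$ and its bracket tree, runs BRAL, and returns a minimizer $\hat h$ of $\widetilde{\mathrm{Err}}$ over $H_0$. It does not use the marginal of $P$.

**Theorem 8** *Let $P\in\mathcal Q(H,K,\beta,\Delta)$. With probability at least $1-\delta$, $\mathrm{ERM}\circ\mathrm{BRAL}$ returns a member of $H$ with excess error at most $C\epsilon$, after at most*

$$C\ln^{10}(1/\epsilon)\ln(1/\delta)\cdot\frac{\beta\,\Psi(\max\{\Delta,\epsilon/\beta\})}{\epsilon^2}$$

*queries. Its unlabeled sample has size $m=\tilde O(\Psi(\Delta)/\epsilon^2)$. Passive ERM on $m$ labeled points has the same accuracy guarantee.*

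**Proof** The bound on $m$ follows from (5). Note also that $m\ge t_J/\tau$.

Fix $h^*\in H$ with excess error at most $\epsilon$. For the analysis only, fix covers of $P$-width at most $r_1,\dots,r_J$ as given by $K$. Apply Lemma 3 to them to obtain a finite class $H_P$ with a bracket tree under $P$. Write $\bar h\in H_P$ for the representative of $h\in H$. The following statements hold except with probability $(4J+6)\delta'\le\delta/2$.

(a) Every bracket of the $j$-th cover has width at most $3r_j$ on $S$, for all $j$.

(b) $\mathrm{Err}_S(h^*)\le4\beta$.

(c) $\mathrm{dist}_S(h,\bar h^*)\le\frac32\mathrm{dist}_P(h,\bar h^*)+\epsilon$ for all $h\in H_P$.

(d) For all $h\in H_P$,

$$\mathrm{Err}_P(h)-\mathrm{Err}_P(\bar h^*)\le\mathrm{Err}_S(h)-\mathrm{Err}_S(\bar h^*)+C\epsilon\sqrt{1+\mathrm{dist}_P(h,\bar h^*)/\Delta}.$$

The first three follow from (4) with $a=1/2$ and $t=t_J$. Statement (d) is Lemma 5 on $(\mathcal X\times\{0,1\},P)$, with $V$ the whole space, $\xi=1-2y$, $k=J$ and $a=\Delta$.

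By (a), replacing any $h\in H$ by $\bar h$ changes errors and distances by at most $3\epsilon$, both under $P$ and on $S$. Since $\epsilon\le\Delta$, every $h\in H$ therefore satisfies

$$\mathrm{dist}_S(h,h^*)\le\tfrac32\mathrm{dist}_P(h,h^*)+C\epsilon, \tag{10}$$

$$\mathrm{Err}_P(h)-\mathrm{Err}_P(h^*)\le\mathrm{Err}_S(h)-\mathrm{Err}_S(h^*)+C\epsilon\sqrt{1+\mathrm{dist}_P(h,h^*)/\Delta}. \tag{11}$$

Again by (a), the learner finds covers on $S$. Let $g\in H_0$ be its representative of $h^*$. Then $\mathrm{dist}_S(g,h^*)\le3\epsilon$, so $\mathrm{Err}_S(g)\le7\beta$ by (b). Conditionally on $S$, the conclusions of Theorems 6 and 7 hold with probability at least $1-\delta/2$. This proves the query bound.

Let $u\ge1$ be minimal such that $\hat h$ has excess error at most $u\epsilon$. By (1), $\mathrm{dist}_P(\hat h,h^*)\le4u\Delta$. By (10), $\mathrm{dist}_S(\hat h,g)\le Cu\Delta$. Since $\widetilde{\mathrm{Err}}(\hat h)\le\widetilde{\mathrm{Err}}(g)$, Theorem 6 gives

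$$\mathrm{Err}_S(\hat h)\le\mathrm{Err}_S(h^*)+C\epsilon\sqrt u .$$

Inserting this in (11) gives $u\le C\sqrt u$, so $u$ is bounded by an absolute constant. Passive ERM satisfies the last display trivially, so the same conclusion holds for it. ■

**Remark 9** *In the agnostic case $\Delta=\beta$, the learner need not know $\beta$.* Let $\beta_0=\max\{\epsilon,\mathrm{Err}_P(H)\}$. Phase 1 does not use $\beta$, so run it on a separate sample of size $\lceil t_J/\tau\rceil$. Let $h_1\in H$ be nearest to $f$ on that sample. By (9) with $\beta=\beta_0$ and the triangle inequality, $h_1$ has sample error at most $CJ\beta_0$. Applying (4) to the error sets of $H_P$ gives $\mathrm{Err}_P(h_1)\le CJ\beta_0$.

Now test $h_1$ on $O(\ln(1/\delta)/\epsilon)$ fresh labels. By (4), this gives a number $\hat\beta\le1$ with $\beta_0\le\hat\beta\le CJ\beta_0$, except with probability $O(\delta)$. By (2), running the learner with $\beta=\Delta=\hat\beta$ costs only a further factor $O(J^2)$.

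### 5.2. Lower bounds

**Theorem 10** *Let $\Delta\le\beta$, and suppose that $K(r)\ge\ln(3/r)$ on $[\epsilon,1]$. Call a learner successful for $H$ if, for every $P\in\mathcal Q(H,K,\beta,\Delta)$, it reaches excess error at most $\epsilon/16$ within its budget with probability at least $7/8$.*

1. *For every $r\in[\epsilon,\Delta]$ there is a class for which every successful passive learner needs at least $rK(r)/(4\epsilon^2)$ examples.*

2. *For every $r\in[\epsilon,R]$ with $K(r)\ge C\ln(1/\epsilon)$ there is a class for which every successful active learner needs at least*
$$\frac{c}{\ln(K(r)/\epsilon)}\cdot\frac{\beta\,rK(r)}{\epsilon^2}$$
*queries. This holds even if the labels are deterministic and the learner knows the marginal, may query any domain point, and may output any classifier.*

If $K(R)\ge C\ln(1/\epsilon)$, every $r\in[\epsilon,R]$ is admissible in part 2. Optimizing over $r$ then matches Theorem 8, up to logarithmic factors in the cost and a constant factor in the accuracy.

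**Proof** *1. Passive learning.* We use the usual hypercube argument. Take $v=\lfloor K(r)\rfloor$ points of mass $r/v$ each, and put the remaining mass on a point labeled $0$. Let $H$ contain all labelings of the $v$ points, extended by $0$. Each of the $v$ points has label $1$ with probability $(1\pm\gamma)/2$, where $\gamma=\epsilon/(2r)$. One bracket of width $r$ covers $H$, and $|H|\le e^{K(r)}$. Also, $r\le\Delta\le\beta$. So these distributions belong to $\mathcal Q(H,K,\beta,\Delta)$.

Flipping one sign changes the law of an $m$-sample by a Kullback–Leibler divergence of at most $4m\gamma^2r/v$. If $m\le rv/(2\epsilon^2)$, Pinsker's inequality shows that, for uniformly random signs, each sign is missed with probability at least $1/4$. Then more than $v/8$ signs are missed with probability at least $1/7$. On that event the excess error exceeds $\gamma r/8=\epsilon/16$.

*2. Active learning.* We plant a pattern in one of $L$ blocks and fill the other blocks with random labels. Since $r\le R$, at least one row of the following table applies. Fix such a row.

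| Case | $p$ | $\gamma$ | $L$ |
|---|---|---|---|
| $r\le\Delta$ | $1/2$ | $\epsilon/(2r)$ | $\lfloor\beta/r\rfloor$ |
| $r\le\epsilon/\beta$ | the power of two in $(\frac\epsilon{4r},\frac\epsilon{2r}]$ | $1$ | $\lfloor\beta/\epsilon\rfloor$ |

In both cases $p\le1/2$, $1\le L\le1/\epsilon$, and

$$\frac\epsilon4\le p\gamma r,\qquad Lr\le1,\qquad2pLr\le\beta,\qquad pr\le\Delta,\qquad\frac L{p\gamma^2}\ge\frac{\beta r}{\epsilon^2}. \tag{12}$$

Let $M$ be the least power of two above $C_1K(r)/\epsilon^4$, for a large absolute constant $C_1$. Let $k$ be the largest multiple of $4$ with $(k+1)\ln M\le K(r)$. If the constant $C$ in the theorem is large enough, then $k\ge cK(r)/\ln(K(r)/\epsilon)$, and $k$ exceeds any prescribed constant. Put $q=k/(100p\gamma^2)$.

*The class.* The domain consists of $L$ blocks and one further point. Each block is a copy of the field $\mathbb F_M$ and carries mass $r$, spread uniformly. The further point has the remaining mass and label $0$.

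Fix $I\subseteq\mathbb F_M$ of size $pM$. A polynomial $\pi$ of degree below $k$ defines the *pattern* $z(x)=\mathbf 1[\pi(x)\in I]$. For uniformly random $\pi$, the bits $z(x)$ are $k$-wise independent Bernoulli$(p)$ variables. Let $h_{a,z}$ equal $z$ on block $a$ and $0$ elsewhere. The class $H$ consists of the zero function and all $h_{a,z}$ whose pattern has density of ones at most $2p$.

Below width $r$, the entropy is at most $\ln|H|\le K(r)$. For a width $r'\ge r$, group the blocks $\lfloor r'/r\rfloor$ at a time, and take each group as the gap of one bracket. This uses at most $3/r'$ brackets. So $K$ is an entropy bound. Condition (1) holds because $H$ has diameter at most $4pr\le4\Delta$.

*The labels.* Labels are drawn once and then fixed. Under $\mathbb P_0$, all labels in the blocks are independent Bernoulli$(p)$ variables. Under $\mathbb P_a$, we also draw a random pattern $z$ and replace each label $y_x$ in block $a$ by $z(x)$, independently with probability $\gamma$. The appendix proves the following lemma.

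**Lemma 11** *For large enough $k$, a randomized test that makes at most $q$ adaptive queries in block $a$ has acceptance probabilities under $\mathbb P_0$ and $\mathbb P_a$ that differ by at most $1/10$.*

Suppose that a successful learner has budget $Q\le Lq/200$. We stop it at that budget on every input, and call its output $\hat h$. Choose a block $a$ that receives at most $Q/L$ queries in expectation under $\mathbb P_0$. We will build a test that contradicts Lemma 11. By (12), this proves the theorem.

*Success forces a gain in block $a$.* Define

$$\mathrm{gain}_a(h)=\frac1M\sum_{x\in\text{block }a}h(x)(2y_x-1).$$

Then $\mathrm{Err}_P(h)\ge\mathrm{Err}_P(0)-r\sum_{a'}\mathrm{gain}_{a'}(h)$, with equality for $h\in H$. For large $C_1$, each of the following events has probability at least $0.99$.

(i) Under either law, the density of ones is at most $2p$ in block $a$ and in the union of the blocks. Under $\mathbb P_a$, the same holds for $z$.

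(ii) Under $\mathbb P_a$, $\mathrm{gain}_a(h_{a,z})\ge0.9p\gamma$.

(iii) Under $\mathbb P_a$, $\sum_{a'\ne a}\mathrm{gain}_{a'}(\hat h)\le0.15p\gamma$. Under $\mathbb P_0$, $\mathrm{gain}_a(\hat h)\le0.15p\gamma$.

All three follow from Chebyshev's inequality and $p\gamma\ge\epsilon/4$. The quantities in (i) and (ii) are averages of at least $M$ pairwise independent terms in $[-1,1]$, with means $p$ and $p\gamma$ respectively. For (iii), condition on the learner's coins and the answers it received. The relevant unqueried labels are still independent Bernoulli$(p)$ variables, and $p\le1/2$. So the conditional mean is at most $Q/M\le0.05p\gamma$, and the conditional variance is at most $L/M$.

On (i), the distribution belongs to $\mathcal Q(H,K,\beta,\Delta)$ by (12), and $h_{a,z}\in H$. Also, $\epsilon/16\le p\gamma r/4$. So under $\mathbb P_a$, success together with (i)–(iii) implies $\mathrm{gain}_a(\hat h)\ge p\gamma/2$.

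*The test.* Run the learner, and accept if it tries to make more than $q/2$ queries in block $a$. Otherwise, query $q'=\lfloor q/2\rfloor$ independent uniform points of that block. Accept if the average of $\hat h(x)(2y_x-1)$ over these points is at least $p\gamma/3$.

Let $e_0=|\mathrm{gain}_a(\hat h)-p\gamma/3|$, and suppose that (i) holds and $e_0\ge p\gamma/6$. The variance of one term is at most the density of $\hat h$ in the block. By (i), this density is at most $4p-\mathrm{gain}_a(\hat h)\le4p+e_0$. The average therefore falls on the wrong side of the threshold with probability at most

$$\frac{4p+e_0}{q'e_0^2}\le\frac{150}{q'p\gamma^2}\le\frac{60000}k\le0.01 .$$

Under $\mathbb P_a$, the test thus accepts with probability at least $7/8-0.04$. Under $\mathbb P_0$, Markov's inequality bounds the probability of early acceptance by $0.01$, so the test accepts with probability at most $0.04$. This contradicts Lemma 11. ■

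### 5.3. Label savings

**Corollary 12** *Fix $\rho>0$ and $A\ge2+1/\rho$. Over all classes and distributions with entropy bound $K(r)=Ar^{-\rho}$ and $\mathrm{Err}_P(H)\le\beta$, the worst-case number of labels needed for excess error $\epsilon\le\beta$ is given by Table 1, up to logarithmic factors as $\epsilon\to0$.*

Table 1: Polynomial bracketing entropy

| Exponent | Passive | Active |
|---|---|---|
| $0<\rho<1$ | $\beta^{1-\rho}/\epsilon^2$ | $\beta^{2-\rho}/\epsilon^2+\beta^\rho/\epsilon^{1+\rho}$ |
| $\rho\ge1$ | $1/\epsilon^{1+\rho}$ | $\beta/\epsilon^{1+\rho}$ |

**Proof** Take $\Delta=\beta$. We have $\Psi(a)=Aa^{1-\rho}$ for $\rho<1$ and $\Psi(a)=A\epsilon^{1-\rho}$ for $\rho\ge1$. Theorem 8 with accuracy parameter $\epsilon/C$ gives the upper bounds.

For the lower bounds, first consider target accuracy $\epsilon/16$. If $\rho\ge1$, use $r=\epsilon$ in Theorem 10. If $\rho<1$, use $r=\beta$ in part 1 and $r=\min\{R,(C\ln(1/\epsilon))^{-1/\rho}\}$ in part 2. Replacing $\epsilon$ by $16\epsilon$ proves the lower bounds for $\beta\ge16\epsilon$.

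For $\epsilon\le\beta<16\epsilon$, realizable instances suffice. For active learning, use the second case of the construction with all three parameters $\epsilon,\beta,\Delta$ replaced by $16\epsilon$. Then $L=\gamma=1$, and the proof uses the learner's success only on realizable distributions. For passive learning, use the hypercube class with $r=16\epsilon$ and noise-free labels. A sample of size $v/(2r)$ misses each point with probability at least $1/2$, and the same argument applies. ■

Up to logarithms, the ratio of the two columns is at most $\beta^{\min\{1,\rho\}}$. For $\rho<1$, the second active term dominates exactly when $\beta<\sqrt\epsilon$. For example, take $\rho=1/2$ and $\beta=\epsilon^{3/4}$. The noise-free cost is $\epsilon^{-1}$, and $\beta$ times the passive cost is $\epsilon^{-7/8}$, but the true cost is $\epsilon^{-9/8}$.

**Remark 13** *Covering numbers cannot replace brackets.* Apply part 2 of Theorem 10 with $\beta=\Delta=\epsilon$, $r=1$ and the constant function $K=\epsilon^{-\rho}$. The resulting class lies within distance $\epsilon$ of the zero function and has $\ln|H|\le\epsilon^{-\rho}$. Its covering entropy is thus at most $r^{-\rho}$ at every radius $r$. Yet it requires $\tilde\Omega(\epsilon^{-1-\rho})$ queries, which is the passive rate.

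Finally, we return to the setting of Urner et al. (2013), where the approximation error of $H$ may be large. A deterministic labeling of $[0,1]^d$ is Probabilistically Lipschitz with exponent $n$ if the following holds for every $\lambda$: the points that have a positive mass of oppositely labeled points at distance below $\lambda$ have total mass at most $\lambda^n$. For a sample of size $m$, the query bound for PLAL is $\tilde O(m^{d/(n+d)}\epsilon^{-n/(n+d)})$. When $n$ is known, the second factor can be removed for classes of any entropy.

**Corollary 14** *Let the labels be Probabilistically Lipschitz with exponent $n$, let $K$ be an entropy bound for $H$, and put $m_0=\Psi(1)/\epsilon^2$. Whatever the value of $\mathrm{Err}_P(H)$, a member of $H$ with excess error at most $C\epsilon$ can be found with high probability from $\tilde O(m_0)$ unlabeled points and $\tilde O(m_0^{d/(n+d)})$ labels.*

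**Proof** Take $\Delta=1$, so that (1) is vacuous, and $\beta=\max\{\epsilon,m_0^{-n/(n+d)}\}$. The proof of Theorem 8 uses $\mathrm{Err}_P(H)\le\beta$ only to establish (9). So we may replace Phase 1 by any step that ensures (9).

Split the domain into $O(\beta^{-d/n})$ cubes of diameter below $\beta^{1/n}$. Query one sample point in each occupied cube and copy its label to the rest of the cube. The cubes in which both labels have positive mass have total mass at most $\beta$. By (4), $\mu(f\ne y)\le3\beta$ with high probability.

If $\beta>\epsilon$, run Phases 2 and 3, at a cost of $\tilde O(\beta m_0)$ labels. If $\beta=\epsilon$, return $\tilde y=f$, which already satisfies the conclusion of Theorem 6. ■

These results concern the number of labels only. Building a bracket tree can be computationally expensive, and we have not optimized the logarithmic factors. The lower bounds are worst-case over classes with a given entropy, so a particular class may be easier.

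## Appendix

### Proof of Lemma 11

Condition on the test's coins and on the labels outside block $a$. These have the same law under both measures and are independent of the block. The test becomes a decision tree, and we may assume that it never repeats a query. Each leaf is an event

$$E=\{y_{x_1}=v_1,\dots,y_{x_l}=v_l\}$$

with distinct points $x_i$ and $l\le q$. We show that $\mathbb P_a(E)\ge0.95\,\mathbb P_0(E)$ for a set of leaves of $\mathbb P_0$-mass at least $0.98$. The total variation distance $\sum_E(\mathbb P_0(E)-\mathbb P_a(E))_+$ is then at most $0.07$.

**First case ($p=1/2$, $\gamma\le1/2$).** Let $\sigma_i=1$ if $z(x_i)=v_i$, and $\sigma_i=-1$ otherwise. Put $Z=\sum_i\sigma_i$ and $\alpha=\operatorname{artanh}\gamma\le2\gamma$. Then

$$\frac{\mathbb P_a(E)}{\mathbb P_0(E)}=\mathbb E\prod_{i\le l}(1+\gamma\sigma_i)=(1-\gamma^2)^{l/2}\,\mathbb Ee^{\alpha Z}.$$

Let $Z'$ be a sum of $l$ fully independent uniform signs. With $Z'$ in place of $Z$, the right-hand side equals $1$.

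Let $T$ be the Taylor polynomial of the exponential of degree $k-1$. Since $k$ is even, every real $u$ satisfies

$$0\le e^u-T(u)\le e^{|u|}|u|^k/k!\le2^{-k}e^{3|u|}.$$

By $k$-wise independence, $\mathbb ET(\alpha Z)=\mathbb ET(\alpha Z')$. Therefore

$$\mathbb Ee^{\alpha Z}\ge\mathbb Ee^{\alpha Z'}-2^{-k}\,\mathbb Ee^{3\alpha|Z'|}\ge\mathbb Ee^{\alpha Z'}-2^{1-k}e^{9\alpha^2l/2}.$$

We have $9\alpha^2l/2\le18\gamma^2q=0.36k$. So for large $k$, every leaf has ratio at least $1-2^{1-k}e^{0.36k}\ge0.95$.

**Second case ($\gamma=1$).** Under $\mathbb P_0$, the expected number of ones observed is at most $pq=k/100$. By Markov's inequality, the leaves with $j\le k/2$ ones have mass at least $0.98$. Fix such a leaf and put $\ell=k/2$, which is even.

Under $\mathbb P_a$, the $j$ prescribed ones occur with probability $p^j$. Given that they occur, the other $l-j$ bits are $\ell$-wise independent Bernoulli$(p)$ variables. By the Bonferroni inequalities, the probability that they all vanish is at least

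$$\sum_{i<\ell}(-1)^i\binom{l-j}ip^i\ \ge\ (1-p)^{l-j}-\binom{l-j}\ell p^\ell .$$

The subtracted term is at most $(epq/\ell)^\ell=(e/50)^{k/2}\le4^{-k}$. Also, $(1-p)^{l-j}\ge e^{-2pq}=e^{-k/50}$. Since $\mathbb P_0(E)=p^j(1-p)^{l-j}$, the ratio is at least $1-4^{-k}e^{k/50}\ge0.95$. ■
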